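# Rescaled Dual Ascent for Robust Multitask Learning: An $O(1/k^2)$ Rate for the Weights When No Task Is Fitted Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the temporal multitask model of Kang and Liu, which adds group lasso, nuclear norm, ridge and smoothness penalties to a non-squared loss. After $k$ outer iterations, their dual method is within $O(1/k)$ of the optimal weights, up to a smoothing error. Known splitting methods remove that error and the inner loop, but keep the exponent. We give a dual method that rescales the features between restarts. A step costs one pass over the data and, up to logarithmic factors, the work of one thin SVD.

Suppose that the ridge weight $\gamma$ is positive and that no task has zero residual at the optimum. With $d$ features and group lasso weight $\lambda$, the distance to the optimum after $k$ steps in total is $O(\lambda d/(\gamma k^2))$ and the objective error is $O(\lambda^2d^2/(\gamma k^4))$, up to exponentially decaying terms. No strict complementarity or error bound is assumed. If some residual vanishes, we obtain distance $O(1/k)$, which support-preserving methods cannot improve uniformly in the dimension.

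## 1. Multi-task Learning with Several Non-smooth Terms

Related regression tasks often share a few features, have nearly low-rank weights, and change slowly in time. Their noise levels may differ, which motivates a non-squared loss for each task [12, 16]. Kang and Liu [13] combine these ingredients in the problem

$$
\min_{W\in\mathbb R^{d\times m}}\mathcal J(W)=\sum_{i=1}^m\|X_iw_i-y_i\|+\lambda\|W\|_{2,1}+\underbrace{\frac\gamma2\|W\|_F^2+\frac\zeta2\sum_{i=1}^{m-1}\|w_i-w_{i+1}\|^2}_{f(W)}+\rho\|W\|_* . \tag{1}
$$

Here $X_i\in\mathbb R^{n_i\times d}$, the columns of $W$ are $w_i$, its rows are $w^j$, and unmarked norms are Euclidean. We take $\lambda>0$, $\zeta,\rho\ge0$ and, unless stated otherwise, $\gamma>0$. To exclude trivial cases, neither the $X_i$ nor the $y_i$ all vanish. Let $W^*$ be the minimizer, $\mathcal J^*=\mathcal J(W^*)$, and

$$
L_f=\gamma+4\zeta,\qquad L_{\mathcal D}=\frac{\max_i\|X_i\|_2^2}{\gamma},\qquad \sigma=\min_i\|X_iw_i^*-y_i\|,\qquad r=\min\{d,m\}.
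$$

The main result of [13], their Theorem 6, is

$$
\|W^k-W^*\|_F\le\sqrt{\frac{4\tau L_{\mathcal D}\|\theta^*-\theta^0\|^2}{\gamma(k+1)^2}+\frac{d\lambda\mu}{\gamma}}. \tag{2}
$$

In Eq. (2), $\theta$ is the dual variable of the loss, $\tau$ is a backtracking factor and $\mu$ is a smoothing parameter. Each of the $k$ iterations solves an inner problem containing both non-smooth penalties.

General splitting methods already improve on Eq. (2). If one penalty is dualized along with the loss, accelerated primal-dual and dual proximal gradient methods [6, 7] reach distance $O(1/k)$ with no smoothing and no inner loop. The dualized penalty contributes a term of order $\lambda\sqrt d/(\gamma k)$ or $\rho\sqrt r/(\gamma k)$. Even with a smooth loss, accelerated three-operator splitting has the same exponent [9]. Faster rates are known when the dual problem is strongly convex [8], or under error bounds such as those implied by strict complementarity [10, 23]. Problem (1) need not have these properties. To our knowledge, $O(1/k)$ in distance and $O(1/k^2)$ in objective are the best general guarantees for first-order methods on (1), even when $\sigma>0$.

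We double both exponents when $\sigma>0$. Counting all inner steps, Theorem 8 gives

$$
\|W^k-W^*\|_F=O\!\left(\frac{\lambda d}{\gamma k^2}\right),\qquad \mathcal J(W^k)-\mathcal J^*=O\!\left(\frac{\lambda^2d^2}{\gamma k^4}\right),
$$

up to explicit exponentially decaying terms. The condition $\sigma>0$ says that every task has a positive estimated noise level. It holds, for example, if $y_i\notin\operatorname{range}(X_i)$ for all $i$. The method does not need to know $\sigma$.

Several of our tools are classical: the variational form of a norm [3], the semidefinite form of the nuclear norm [11], logarithmic barriers [18], and recursive regularization for making gradients small [1, 14]. Splitting methods have been combined with reweighting [20], with barriers [15], and with central-path rescaling [22]. The last of these is closest to our approach. What we add is an analysis showing that one weight per feature and per task suffices to change the exponent, and that the first-order method can maintain these weights itself.

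## 2. Smoothing with Adaptive Weights

Following [17], the method of [13] replaces each row norm by the Huber function $h_\mu(w)$. This equals $\|w\|^2/(2\mu)$ for $\|w\|\le\mu$ and $\|w\|-\mu/2$ otherwise. We first show that the resulting $\sqrt\mu$ in Eq. (2) cannot be replaced by a higher power of $\mu$ valid in all dimensions. The example is a chain in the spirit of [21].

**Theorem 1** *For every $n\ge2$ there is an instance of (1) with $d=m=n$ and $\sigma=1$ for which the following holds. If $W_\mu$ is the minimizer after each $\|w^j\|$ is replaced by $h_\mu(w^j)$, then for some $c_n>0$ and all small $\mu$,*

$$
\|W_\mu-W^*\|_F\ge c_n\,\mu^{1/(2-2^{1-n})}.
$$

We therefore give each norm its own smoothing scale. Define the affine maps

$$
z_i(W)=X_iw_i-y_i\ \ (1\le i\le m),\qquad z_{m+j}(W)=\lambda w^j\ \ (1\le j\le d),
$$

and $z_0(W)=\big(\sqrt\gamma\,W,\ \sqrt\zeta\,(w_i-w_{i+1})_{i<m}\big)$. Then $2f(W)=\|z_0(W)\|^2\le L_f\|W\|_F^2$. Sums over $b$ run from $1$ to $m+d$ unless indicated otherwise. For positive weights $\eta_b$, let

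$$
\mathcal J(W,\eta)=\sum_b\left(\frac{\|z_b(W)\|^2}{2\eta_b}+\frac{\eta_b}2\right)+f(W)+\rho\|W\|_*
=\mathcal J(W)+\sum_b\frac{(\|z_b(W)\|-\eta_b)^2}{2\eta_b}. \tag{3}
$$

Put $\pi_b=1/m$ for $b\le m$ and $\pi_b=1/d$ for $b>m$, so that $\sum_b\pi_b=2$.

**Definition 2 (centered pair)** *A pair $(W,\eta)$ is **$\epsilon$-centered** if*

- *(a) $\mathcal J(W,\eta)\le\mathcal J^*+\epsilon$;*
- *(b) $\sum_b\pi_b\|z_b(W^*)\|/\eta_b\le10$;*
- *(c) $\eta_b\ge\pi_b\epsilon/8$ for all $b$.*

Condition (b) says that, on average, the weights are not much smaller than the unknown optimal norms.

Fix an $\epsilon$-centered pair $(\bar W,\bar\eta)$ and a positive number $\delta\ge\|\bar W-W^*\|_F$. By strong convexity, $\delta=\sqrt{2\epsilon/\gamma}$ is admissible. Set

$$
L=\frac{\epsilon}{\delta^2}+L_f+\max_{i\le m}\frac{\|X_i\|_2^2}{\bar\eta_i},\qquad
\omega=2L+16\lambda d\min\left\{\frac1\delta,\frac\lambda\epsilon\right\},\qquad
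\alpha=\frac{\epsilon}{128\,\omega^2\delta^2},\qquad
\kappa=\frac{64\,\omega\delta^2}{\epsilon}. \tag{4}
$$

Let $q_j$ be $L+\lambda^2/\bar\eta_{m+j}$ rounded up to a power of two, and let $Q=\operatorname{diag}(q_1,\dots,q_d)$.

Singular value thresholding does not give the proximal map of the nuclear norm in the metric $Q$. We pass instead to the semidefinite cone, which is invariant under congruence. Every $M\succeq0$ of order $d+m$ with upper right block $W$ satisfies $\frac12\operatorname{tr}M\ge\|W\|_*$ [11]. Equality holds for the lift

$$
\mathcal M(W)=\begin{bmatrix}(WW^T)^{1/2}&W\\W^T&(W^TW)^{1/2}\end{bmatrix}.
$$

On the lifted variable we use the proximal term

$$
P(M)=\frac\alpha2\big\|E\big(M-\mathcal M(\bar W)\big)E\big\|_F^2,\qquad E=\operatorname{diag}\big(Q^{1/2},\ \omega^{1/2}I_m\big).
$$

**Theorem 3** *If $(\bar W,\bar\eta)$ is $\epsilon$-centered and $\|\bar W-W^*\|_F\le\delta$, then $P(\mathcal M(W^*))\le\epsilon/8$.*

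This estimate is the source of the speedup. Individual $q_j$ can be of order $\lambda^2d/\epsilon$, as in uniform smoothing. The number of steps, however, will depend on $\omega$, to which the rows contribute only $O(\lambda d/\delta)$.

## 3. Rescaled Dual Accelerated Method

For $\theta=(\theta_0,\dots,\theta_{m+d})$ and $M\succeq0$ with upper right block $W$, define the Lagrange function

$$
\mathcal L(M,\theta)=\frac\rho2\operatorname{tr}M+\sum_{b=0}^{m+d}\langle\theta_b,z_b(W)\rangle-\frac12\|\theta_0\|^2 .
$$

Let $\phi(u)=-\|u\|-\log(1-\|u\|)$ for $\|u\|<1$, and $\phi(u)=+\infty$ otherwise. This function is closed and convex, with $\nabla\phi(u)=u/(1-\|u\|)$. With $\mu_b=\pi_b\epsilon/16$, the dual objective of one stage is

$$
\mathcal D(\theta)=\min_{M\succeq0}\big\{\mathcal L(M,\theta)+P(M)\big\}-\sum_b\left(\frac{\bar\eta_b}{16}\|\theta_b\|^2+\mu_b\phi(\theta_b)\right). \tag{5}
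$$

Write $M(\theta)$ for the minimizer and $W(\theta)$ for its upper right block. We split $\mathcal D=\mathcal S-\mathcal R$, where $\mathcal R$ is the last sum in Eq. (5) plus $\frac12\|\theta_0\|^2$. Putting $\bar\eta_0=1$, we use the mutually dual norms

$$
\|\theta\|_{\bar\eta}^2=\sum_{b=0}^{m+d}\bar\eta_b\|\theta_b\|^2,\qquad \|e\|_{1/\bar\eta}^2=\sum_{b=0}^{m+d}\frac{\|e_b\|^2}{\bar\eta_b}.
$$

Let $\mathcal A$ be the linear part of $z=(z_0,\dots,z_{m+d})$, and let $Z_+$ denote the projection of a symmetric matrix $Z$ onto the semidefinite cone.

**Theorem 4** *With $G=\mathcal A^T\theta$, the unique minimizer in Eq. (5) is*

$$
M(\theta)=E^{-1}Z_+E^{-1},\qquad Z=E\,\mathcal M(\bar W)\,E-\frac1{2\alpha}E^{-1}\begin{bmatrix}\rho I&G\\G^T&\rho I\end{bmatrix}E^{-1}. \tag{6}
$$

*The function $\mathcal S$ is concave, and its gradient $\nabla\mathcal S(\theta)=z(W(\theta))$ is $\kappa$-Lipschitz from $\|\cdot\|_{\bar\eta}$ to $\|\cdot\|_{1/\bar\eta}$. The matrix $W(\theta)$, this gradient and a proximal map of $\mathcal R$ can be computed with one product by each $X_i$ and $X_i^T$ and*

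$$
O\Big(\sum_in_i+dmr+r^3\log^3\kappa\Big)
$$

*further operations. As usual, an eigendecomposition of order $p$ is counted as $O(p^3)$.*

We call this computation a **step**. The inner problem thus has a closed form. The next theorem shows that a point with a small dual gradient supplies both a better $W$ and new weights.

**Theorem 5** *Let $\theta^0_b=z_b(\bar W)/\bar\eta_b$ for $0\le b\le m+d$. The maximizer $\hat\theta$ of $\mathcal D$ satisfies $\|\hat\theta-\theta^0\|_{\bar\eta}\le\frac32\sqrt\epsilon$. Moreover, if $\theta\in\operatorname{dom}\mathcal D$ and $\|\nabla\mathcal D(\theta)\|_{1/\bar\eta}\le\sqrt\epsilon/6$, then $(W(\theta),\eta(\theta))$ is $\epsilon/2$-centered, where*

$$
\eta_b(\theta)=\frac{\bar\eta_b}{8}+\frac{\mu_b}{1-\|\theta_b\|}. \tag{7}
$$

Repeating this update gives Algorithm 1.

> **Algorithm 1: Rescaled Dual Ascent**
>
> **Data:** $X_i,y_i,\lambda,\gamma,\zeta,\rho$
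>
> **Result:** approximate solutions $\bar W$ of Eq. (1)
>
> Set $Y=\mathcal J(0)$, $\epsilon=2Y$, $\bar W=0$ and $\bar\eta_b=\|z_b(0)\|+\pi_bY$.
>
> **for** stages $t=0,1,\dots$ **do**
> 1. Set $\delta=\sqrt{2\epsilon/\gamma}$ and form $\mathcal D$ by Eqs. (4) and (5).
> 2. Compute $\theta$ by Algorithm 2.
> 3. Replace $(\bar W,\bar\eta,\epsilon)$ by $(W(\theta),\eta(\theta),\epsilon/2)$.
>
> **end**

To make the gradient small we use FISTA [5], through the following guarantee.

**Theorem 6 (Theorem 10.34 of [4])** *On a Euclidean space, let $F$ be the sum of a convex function with $\kappa$-Lipschitz gradient and a proper closed convex function, and let $x^*$ minimize $F$. From any $x^0$, FISTA with stepsize $1/\kappa$ satisfies $F(x^n)-F(x^*)\le2\kappa\|x^0-x^*\|^2/(n+1)^2$ for all $n\ge1$.*

Algorithm 2 applies the recursive regularization of [1, 14]. All its steps use the norm $\|\cdot\|_{\bar\eta}$, the smooth part $-\mathcal S$ and the stepsize $1/\kappa$. The added quadratics are merged into $\mathcal R$.

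> **Algorithm 2: Small Dual Gradient for Eq. (5)**
>
> **Data:** $\mathcal D$, $\kappa$, and $\theta^0$ from Theorem 5
>
> **Result:** $\theta$ satisfying the gradient condition of Theorem 5
>
> Set $F_0=-\mathcal D$, $a_s=4^s/8$ and $p=\min\{s\ge0:a_s\ge\kappa\}$.
>
> **for** $s=0,\dots,p$ **do**
> 1. Obtain $\theta^{s+1}$ by $\lceil40\sqrt{\kappa/a_s}\,\rceil$ FISTA steps on $F_s$ from $\theta^s$.
> 2. Set $F_{s+1}=F_s+\frac{a_{s+1}}2\|\cdot-\theta^{s+1}\|_{\bar\eta}^2$.
>
> **end**
>
> Return the result of one proximal gradient step on $F_p$ from $\theta^{p+1}$.

**Theorem 7** *Algorithm 2 takes $O(\sqrt\kappa)$ steps and returns $\theta\in\operatorname{dom}\mathcal D$ with $\|\nabla\mathcal D(\theta)\|_{1/\bar\eta}\le\sqrt\epsilon/6$.*

We can now state the main result.

**Theorem 8** *Let $\gamma>0$, and let $W^k$ be the value of $\bar W$ in Algorithm 1 after $k\ge1$ steps in total. There are absolute constants $C,c>0$ such that*

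$$
\begin{aligned}
\frac\gamma2\|W^k-W^*\|_F^2\le\mathcal J(W^k)-\mathcal J^*\le C\Bigg[&\min\left\{\frac{\lambda^2d^2}{\gamma k^4},\ \frac{\lambda^2d}{\gamma k^2}\right\}
+\min\left\{\frac{mL_{\mathcal D}}{k^2},\ \mathcal J(0)\,e^{-ck\sqrt{\sigma/(mL_{\mathcal D})}}\right\}\\
&+\mathcal J(0)\,e^{-ck\sqrt{\gamma/L_f}}\Bigg].
\end{aligned} \tag{8}
$$

*In every stage completed within these $k$ steps, $\log\kappa=O(\log k)$.*

Unlike Eq. (2), this bound has no smoothing floor and hides no inner iterations. The term $mL_{\mathcal D}/k^2$ corresponds to the first term of Eq. (2), where $\|\theta^*\|^2\le m$, with equality if $\sigma>0$. For $\sigma>0$, only the first minimum in Eq. (8) decays polynomially.

That minimum is never larger in order than the term obtained by dualizing the group lasso in a splitting method. For $k>\sqrt d$ it is smaller by the factor $k^2/d$. It is below the term obtained by dualizing the nuclear norm once $k>\lambda d/(\rho\sqrt r)$.

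Interior-point methods [18] offer a different trade-off. They halve the error with $O(\sqrt{d+m})$ Newton systems, each in at least $dm$ unknowns. The finite-termination bound for conjugate gradients then allows on the order of $\sqrt{d+m}\,dm$ products per halving, or more. Our leading count $\sqrt d\,(\lambda^2/(\gamma\epsilon))^{1/4}$ is smaller whenever $\epsilon>\lambda^2/(\gamma d^4m^4)$. We claim no advantage over these methods at arbitrarily high precision.

The same analysis covers the inner problem of [13], for which their Theorem 7 gives $O(1/\epsilon)$ iterations. It also covers Eq. (1) without the ridge term, where smoothing gives $O(1/\epsilon)$ and we obtain $O(1/\sqrt\epsilon)$ if $\sigma>0$.

**Theorem 9** *(i) Let $\gamma>0$, $B\in\mathbb R^{d\times m}$ and $0<\epsilon\le\|B\|_F^2/(2\gamma)$. An $\epsilon$-minimizer of $\lambda\|W\|_{2,1}+f(W)+\rho\|W\|_*+\langle B,W\rangle$ can be found in*

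$$
O\left(\Big(\frac{\lambda^2d^2}{\gamma\epsilon}\Big)^{1/4}+\sqrt{\frac{L_f}\gamma}\,\log\frac{\|B\|_F^2}{\gamma\epsilon}\right)\ \text{steps}.
$$

*(ii) Let $\gamma\ge0$, fix a minimizer $W^*$ of (1), and suppose $\|W-W^*\|_F\le R$ whenever $\mathcal J(W)\le3\mathcal J(0)$. For $0<\epsilon\le\mathcal J(0)$, Algorithm 1 with $\delta=R$ finds an $\epsilon$-minimizer in*

$$
O\left(\sqrt{\frac{\lambda dR}\epsilon}+\frac R{\sqrt\epsilon}\sqrt{L_f+\frac{m\max_i\|X_i\|_2^2}{\sigma+\epsilon}}+\log\frac{2\mathcal J(0)}\epsilon\right)\ \text{steps}.
$$

Finally, the term $mL_{\mathcal D}/k^2$ cannot be dropped when $\sigma=0$. For square $X_i$, call a method *support-preserving* if it starts from zero and the vectors $y_i$, and only a product with some $X_i$ or $X_i^T$ can make an entry with a new row index nonzero. Linear combinations, row shrinkage, singular value thresholding and Eq. (6) all preserve zero rows. The following result adapts the standard chain construction; see [19].

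**Theorem 10** *Let $k\ge1$, $d=2k$, $\Lambda,\gamma>0$ and $\lambda\sqrt d+\rho\le\Lambda\sqrt m/(4d)$. There is an instance of (1) with $\|X_i\|_2\le\Lambda$ and $\sigma=0$ on which the output $W$ of any support-preserving method, after fewer than $k$ passes over the data, satisfies*

$$
\|W-W^*\|_F\ge\frac{\Lambda\sqrt m}{12\gamma k}.
$$

## 4. Conclusion

Rescaling the features between restarts improves the accelerated dual method for robust multitask learning. With a positive ridge weight and nonzero optimal residuals, the distance to the solution falls as $k^{-2}$ and the objective error as $k^{-4}$, with steps of nearly the same cost as in ordinary splitting. We have not optimized the constants or run experiments. Whether these exponents and the dependence on $d$ can be improved remains open.

## Appendix A. Proof of Theorem 1

Take $\lambda=\rho=\gamma=1$ and $\zeta=0$. Let $U$ have the unit rows $u_1=e_1$ and $u_j=(e_{j-1}+e_j)/\sqrt2$ for $j\ge2$. Let $X_i$ be the transpose of the $i$-th column of $I+U$, and let $y_i=1$.

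The loss is at least $n-\langle I+U,W\rangle$, with equality near zero. Since $\|W\|_*\ge\operatorname{tr}W$ and $\|W\|_{2,1}\ge\langle U,W\rangle$, we get $W^*=0$ and $\sigma=1$.

Put $\eta_j=\max\{\|w^j\|,\mu\}$, so that $h_\mu(w^j)+\mu/2=\|w^j\|^2/(2\eta_j)+\eta_j/2$. Up to an additive constant, the smoothed objective is at least

$$
\Phi(W)=\frac12\|W\|_F^2+\big(\|W\|_*-\operatorname{tr}W\big)+\sum_j\frac{\|w^j-\eta_ju_j\|^2}{2\eta_j},
$$

with equality near zero. All terms of $\Phi$ are nonnegative.

Let $t=\mu^{1/(2-2^{1-n})}$ and $t_j=t^{2-2^{1-j}}$. Then $t_1=t$, $t_n=\mu$ and $t_{j+1}^2=t^2t_j$. As $\mu\to0$, we have $t^2=o(\mu)$ and $\mu=o(t)$.

At $W=\operatorname{diag}(t_j)U$, the last sum in $\Phi$ vanishes. Column $j$ has a diagonal entry $a\ge t_j/\sqrt2$ and at most one other nonzero entry, $t_{j+1}/\sqrt2$. Its norm is therefore at most $a+t^2/2$. The nuclear norm is at most the sum of the column norms, so $\Phi\le nt^2$ at this point. Hence $\Phi(W_\mu)\le nt^2$ for small $\mu$.

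Now let $W=W_\mu$. Then $\|w^j-\eta_ju_j\|^2\le2nt^2\eta_j=o(\eta_j^2)$. For $j\ge2$ and small $\mu$, this gives

$$
W_{j,j-1}\ge\eta_j/2,\qquad |W_{j-1,j}|\le t\sqrt{2n\eta_{j-1}}.
$$

Put $a=W_{j-1,j-1}+W_{jj}$ and $b=W_{j,j-1}-W_{j-1,j}$. Pairing $W$ with the best rotation in the coordinates $j-1,j$ gives

$$
\sqrt{a^2+b^2}-a\le\|W\|_*-\operatorname{tr}W\le nt^2 .
$$

Since $\sqrt{a^2+b^2}\le\eta_{j-1}+\eta_j$, it follows that $b^2\le2nt^2(\eta_{j-1}+\eta_j)$. From $\eta_j/2\le|b|+|W_{j-1,j}|$ we then obtain $\eta_j^2\le32nt^2(\eta_{j-1}+\eta_j)$.

Because $t^2=o(\eta_j)$, this implies $\eta_{j-1}\ge\eta_j^2/(64nt^2)$ for small $\mu$. Downward induction from $\eta_n\ge t_n$ yields $\eta_1\ge c_nt$. As $c_nt>\mu$ for small $\mu$, we conclude that $\|w^1\|=\eta_1\ge c_nt$. ∎

## Appendix B. Proof of Theorem 3

Let $\Delta=\mathcal M(W^*)-\mathcal M(\bar W)$. We use two properties of the lift.

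First, $\mathcal M(W)=2H_+$ for $H=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}$. Projection is nonexpansive, so $\|\Delta\|_F\le2\sqrt2\,\delta$. This is a form of the Araki–Yamagami inequality [2].

Second, for $j\le d$, row $j$ of $\mathcal M(W)$ has squared norm $(WW^T)_{jj}+\|w^j\|^2=2\|w^j\|^2$.

Since $\Delta$ is symmetric and $E$ is diagonal,

$$
\|E\Delta E\|_F^2=\sum_{u,v}E_{uu}^2E_{vv}^2\Delta_{uv}^2\le\sum_{u,v}\frac{E_{uu}^4+E_{vv}^4}2\Delta_{uv}^2=\|E^2\Delta\|_F^2 .
$$

It suffices to prove $\|E^2\Delta\|_F\le4\sqrt2\,\omega\delta$, because then $P(\mathcal M(W^*))\le16\alpha\omega^2\delta^2=\epsilon/8$.

*Case $\lambda/\epsilon\le1/\delta$.* Condition (c) gives $q_j\le2L+16\lambda^2d/\epsilon=\omega$. Thus $\|E^2\Delta\|_F\le2\sqrt2\,\omega\delta$.

*Case $\lambda/\epsilon>1/\delta$.* Now $\omega\delta\ge16\lambda d$. From $q_j\le\omega+2\lambda^2/\bar\eta_{m+j}$ and the triangle inequality,

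$$
\|E^2\Delta\|_F\le\omega\|\Delta\|_F+\sum_{j\le d}\frac{2\lambda^2}{\bar\eta_{m+j}}\|\Delta(j,:)\|
\le2\sqrt2\left(\omega\delta+\lambda\sum_{b>m}\frac{\|z_b(W^*)\|+\|z_b(\bar W)\|}{\bar\eta_b}\right).
$$

Condition (b) gives $\sum_{b>m}\|z_b(W^*)\|/\bar\eta_b\le10d$. By Cauchy–Schwarz, Eq. (3), and conditions (a) and (c),

$$
\sum_{b>m}\frac{\|z_b(\bar W)\|}{\bar\eta_b}\le d+\left(\sum_{b>m}\frac{(\|z_b(\bar W)\|-\bar\eta_b)^2}{\bar\eta_b}\right)^{1/2}\left(\sum_{b>m}\frac1{\bar\eta_b}\right)^{1/2}\le d+\sqrt{2\epsilon}\,\sqrt{\frac{8d^2}\epsilon}=5d .
$$

Therefore $\|E^2\Delta\|_F\le2\sqrt2(\omega\delta+15\lambda d)\le4\sqrt2\,\omega\delta$. ∎

## Appendix C. Proof of Theorem 4

*Closed form.* The substitution $N=EME$ preserves the semidefinite cone. It turns $\mathcal L(M,\theta)+P(M)$ into $\frac\alpha2\|N-Z\|_F^2$ plus a term independent of $N$. This proves Eq. (6).

*Gradient.* The function $\mathcal S$ is a minimum of affine functions of $\theta$, so it is concave and $z(W(\theta))$ is a supergradient. The definitions of $L$ and $q_j$ give, for every $V\in\mathbb R^{d\times m}$,

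$$
\|\mathcal AV\|_{1/\bar\eta}^2\le L\|V\|_F^2+\sum_j\frac{\lambda^2\|v^j\|^2}{\bar\eta_{m+j}}\le\|Q^{1/2}V\|_F^2 .
$$

Take $V=W(\theta)-W(\theta')$. Keep only the two off-diagonal blocks for the first inequality below, and add the optimality conditions at $\theta$ and $\theta'$ for the second:

$$
2\alpha\omega\|\mathcal AV\|_{1/\bar\eta}^2\le\alpha\big\|E\big(M(\theta)-M(\theta')\big)E\big\|_F^2\le-\langle\theta-\theta',\mathcal AV\rangle\le\|\theta-\theta'\|_{\bar\eta}\|\mathcal AV\|_{1/\bar\eta}.
$$

The supergradient is thus Lipschitz with constant $1/(2\alpha\omega)=\kappa$. Being continuous, it is the gradient.

*Proximal map.* The map separates over blocks, and block $0$ is quadratic. For $b\ge1$, collect all quadratic terms, including those added by Algorithm 2. What remains is to minimize $\frac a2\|u-v\|^2+\mu_b\phi(u)$ for some $a>0$ and $v$. The solution is $0$ if $v=0$. Otherwise it is $sv/\|v\|$, where $s$ is the root in $[0,1)$ of the quadratic equation $a(\|v\|-s)(1-s)=\mu_bs$.

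*Number of scales.* Put $x=\lambda\delta/\epsilon$. Condition (c) and $L\ge\epsilon/\delta^2$ give $\max_jq_j/\min_jq_j\le2+16dx^2$. This is at most $\kappa^2$, because $\kappa\ge128+1024\,d\min\{x,x^2\}$. Hence the $q_j$ take $\ell=O(\log\kappa)$ distinct values.

*Cost of Eq. (6).* Suppose $d\ge m$. Group the rows by the value of $q_j$, and take a thin QR factorization of $[\bar W,G]$ within each group. In $O(dm^2)$ operations, this gives a block diagonal matrix $U$ with orthonormal columns, at most $2m$ per block, such that

$$
\bar W=U\bar W',\qquad G=UG',\qquad QU=UQ'
$$

with $Q'$ diagonal. Also $(\bar W\bar W^T)^{1/2}=U(\bar W'\bar W'^T)^{1/2}U^T$.

It follows that $\operatorname{range}(U)\oplus\mathbb R^m$ is invariant under $Z$. On its orthogonal complement, $Z$ acts as $-\frac\rho{2\alpha}E^{-2}\preceq0$, so $Z_+$ vanishes there. Thus $W(\theta)=UW'$, where $W'$ comes from Eq. (6) with the data $\bar W',G',Q'$. This smaller problem has order at most $(2\ell+1)m$ and costs $O(\ell^3m^3)$. Forming $UW'$ costs $O(dm^2)$.

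If $d<m$, compress on the right instead, onto the range of $[\bar W^T,G^T]$. This costs $O(md^2)$ and leaves a problem of order at most $3d$. ∎

## Appendix D. Proof of Theorem 5

Fix $\theta\in\operatorname{dom}\mathcal D$. Completing squares gives, for every $V$ and all positive weights $\xi$,

$$
\mathcal J(V,\xi)-\mathcal L(\mathcal M(V),\theta)=\frac12\|z_0(V)-\theta_0\|^2+\sum_b\left(\frac{\|z_b(V)-\xi_b\theta_b\|^2}{2\xi_b}+\frac{\xi_b}2\big(1-\|\theta_b\|^2\big)\right). \tag{9}
$$

Write $M=M(\theta)$, $W=W(\theta)$, $\eta=\eta(\theta)$, $e=\nabla\mathcal D(\theta)$ and

$$
\Gamma=\frac12\sum_b\bar\eta_b\big(1-\|\theta_b\|^2\big)\ge0 .
$$

We bound $\mathcal L(M,\theta)$ once from below and twice from above.

*Lower bound.* Theorem 4 and Eq. (7) give $e_0=z_0(W)-\theta_0$ and $e_b=z_b(W)-\eta_b\theta_b$. Moreover, $\eta_b\ge\bar\eta_b/8$ and

$$
\sum_b\frac{\eta_b}2\big(1-\|\theta_b\|^2\big)=\frac\Gamma8+\sum_b\mu_b\frac{1+\|\theta_b\|}2\le\frac\Gamma8+\frac\epsilon8 .
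$$

Since $\operatorname{tr}M\ge\operatorname{tr}\mathcal M(W)$, Eq. (9) at $(W,\eta)$ yields

$$
\mathcal L(M,\theta)\ge\mathcal J(W,\eta)-4\|e\|_{1/\bar\eta}^2-\frac\Gamma8-\frac\epsilon8 . \tag{10}
$$

*Comparison with $\bar W$.* As $M$ minimizes $\mathcal L(\cdot,\theta)+P$ and $P\ge0$, we have $\mathcal L(M,\theta)\le\mathcal L(M',\theta)+P(M')$ for all $M'\succeq0$. Take $M'=\mathcal M(\bar W)$, where $P$ vanishes. Eq. (9) at $(\bar W,\bar\eta)$ and condition (a) give

$$
\mathcal L(M,\theta)\le\mathcal J^*+\epsilon-\Gamma-\frac12\|\theta-\theta^0\|_{\bar\eta}^2 . \tag{11}
$$

*Comparison with $W^*$.* Take $M'=\mathcal M(W^*)$. Eq. (7) implies $\|\theta_b\|\le1-\mu_b/\eta_b$. Also $\langle\theta_0,z_0(W^*)\rangle-\frac12\|\theta_0\|^2\le f(W^*)$. With Theorem 3, we obtain

$$
\mathcal L(M,\theta)\le\mathcal J^*+\frac\epsilon8-\sum_b\frac{\mu_b\|z_b(W^*)\|}{\eta_b}. \tag{12}
$$

*First claim.* The function $-\mathcal D$ is closed and strongly convex, and it is differentiable on its open domain. Hence $\hat\theta$ exists and $\nabla\mathcal D(\hat\theta)=0$. At $\hat\theta$, Eqs. (10) and (11), together with $\mathcal J(W,\eta)\ge\mathcal J^*$, give $\frac12\|\hat\theta-\theta^0\|_{\bar\eta}^2\le\frac98\epsilon$.

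*Second claim.* Add $\frac18$ of Eq. (11) to $\frac78$ of Eq. (12), and compare with Eq. (10). The terms in $\Gamma$ cancel. If $\|e\|_{1/\bar\eta}\le\sqrt\epsilon/6$, then

$$
\big(\mathcal J(W,\eta)-\mathcal J^*\big)+\frac78\sum_b\frac{\mu_b\|z_b(W^*)\|}{\eta_b}\le\frac\epsilon8+\frac\epsilon8+\frac{7\epsilon}{64}+\frac\epsilon9<\frac\epsilon2 .
$$

Both terms on the left are nonnegative. The first gives condition (a) for $\epsilon/2$. The second gives $\sum_b\pi_b\|z_b(W^*)\|/\eta_b\le64/7<10$, which is (b). Finally, $\eta_b\ge\mu_b=\pi_b(\epsilon/2)/8$, which is (c). ∎

## Appendix E. Proof of Theorem 7

In this appendix, norms and gradients refer to the inner product of $\|\cdot\|_{\bar\eta}$. In particular, $\|\nabla F_0\|$ equals $\|\nabla\mathcal D\|_{1/\bar\eta}$ in the earlier notation.

Let $R_0=\frac32\sqrt\epsilon$, let $\hat\theta^s$ minimize $F_s$, and put $g_s=\|\theta^{s+1}-\hat\theta^s\|$. The function $F_s$ is $a_s$-strongly convex, so Theorem 6 gives $g_s\le\|\theta^s-\hat\theta^s\|/20$.

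The inequalities $F_{s+1}(\hat\theta^{s+1})\le F_{s+1}(\hat\theta^s)$ and $F_s(\hat\theta^s)\le F_s(\hat\theta^{s+1})$ imply $\|\theta^{s+1}-\hat\theta^{s+1}\|\le g_s$. Starting from Theorem 5, induction gives

$$
g_s\le20^{-s-1}R_0 .
$$

Let $\theta$ be the output. It is a proximal point, so it lies in $\operatorname{dom}\mathcal D$. The proximal gradient map is nonexpansive and fixes $\hat\theta^p$, so $\|\theta-\hat\theta^p\|\le g_p$. The optimality condition of the last step gives

$$
\|\nabla F_p(\theta)\|\le2\kappa\|\theta-\theta^{p+1}\|\le4a_pg_p\le R_0/40 .
$$

For $1\le s\le p$, apply the triangle inequality along $\theta^s,\hat\theta^s,\theta^{s+1},\dots,\hat\theta^p,\theta$:

$$
\|\theta-\theta^s\|\le g_{s-1}+2\sum_{u=s}^pg_u\le2\cdot20^{-s}R_0 .
$$

Since $\nabla F_0(\theta)=\nabla F_p(\theta)-\sum_{s=1}^pa_s(\theta-\theta^s)$, we conclude that

$$
\|\nabla F_0(\theta)\|\le\frac{R_0}{40}+\frac{R_0}4\sum_{s\ge1}5^{-s}<\frac{R_0}9=\frac{\sqrt\epsilon}6 .
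$$

The number of steps is at most $80\sqrt{8\kappa}+p+2$. This is $O(\sqrt\kappa)$, since $\kappa\ge128$ and $p=O(\log\kappa)$. ∎

## Appendix F. Proof of Theorem 8

*Initialization.* The initial pair is $2Y$-centered:

- $\mathcal J(0,\bar\eta)\le\mathcal J(0)+\frac12\sum_b\pi_bY=2Y$ and $\mathcal J^*\ge0$, which gives (a).
- $\sum_b\pi_b\|z_b(W^*)\|/\bar\eta_b\le\sum_b\|z_b(W^*)\|/Y\le\mathcal J^*/Y\le1$, which gives (b).
- $\bar\eta_b\ge\pi_bY$, which gives (c).

By Theorems 5 and 7, stage $t$ therefore starts from an $\epsilon_t$-centered pair, where $\epsilon_t=2^{1-t}\mathcal J(0)$.

*Cost of one stage.* For each task $i$, conditions (b) and (c) give

$$
\bar\eta_i\ge\max\left\{\frac\sigma{10m},\frac\epsilon{8m}\right\}\ge\frac{\sigma+\epsilon}{18m}. \tag{13}
$$

With $\delta^2=2\epsilon/\gamma$, we have $\kappa=128\omega/\gamma$ and $L\le\frac32L_f+18m\gamma L_{\mathcal D}/(\sigma+\epsilon)$. By Theorem 7, the number of steps in the stage is at most an absolute constant times

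$$
A(\epsilon)+\sqrt{\frac{mL_{\mathcal D}}{\sigma+\epsilon}}+\sqrt{\frac{L_f}\gamma},\qquad
A(\epsilon)=\min\left\{\Big(\frac{\lambda^2d^2}{\gamma\epsilon}\Big)^{1/4},\Big(\frac{\lambda^2d}{\gamma\epsilon}\Big)^{1/2}\right\}.
$$

*Summation.* Suppose exactly $t$ stages are complete after $k$ steps. Then $\mathcal J(W^k)-\mathcal J^*\le\epsilon_t$, and $k$ is less than the total cost of stages $0,\dots,t$. Summing geometric series gives, for an absolute constant $C_1$,

$$
k\le C_1\left[A(\epsilon_t)+\sqrt{mL_{\mathcal D}}\,\min\left\{\frac1{\sqrt{\epsilon_t}},\frac{t+1}{\sqrt\sigma}\right\}+(t+1)\sqrt{\frac{L_f}\gamma}\right],
$$

with the convention $1/0=\infty$. One of the three terms is at least $k'=k/(3C_1)$. Since $\epsilon_t=4\mathcal J(0)\,2^{-(t+1)}$, the three cases give, respectively,

$$
\epsilon_t\le\min\left\{\frac{\lambda^2d^2}{\gamma k'^4},\frac{\lambda^2d}{\gamma k'^2}\right\},\qquad
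\epsilon_t\le\min\left\{\frac{mL_{\mathcal D}}{k'^2},\,4\mathcal J(0)\,2^{-k'\sqrt{\sigma/(mL_{\mathcal D})}}\right\},\qquad
\epsilon_t\le4\mathcal J(0)\,2^{-k'\sqrt{\gamma/L_f}} .
$$

This proves the objective bound in Eq. (8). The distance bound follows from strong convexity. Finally, every stage has at least $\sqrt\kappa$ steps, so $\kappa\le k^2$ in each completed stage. ∎

## Appendix G. Proof of Theorem 9

(i) Take $X_i=0$ and $y_i=0$, and add $\langle B,W\rangle$ to $\mathcal J(W)$, $\mathcal J(W,\eta)$ and $\mathcal L$. In Eq. (6), replace $G$ by $\mathcal A^T\theta+B$. The added term cancels in Eq. (9), and Appendices B–E apply unchanged.

Initialize Algorithm 1 with $Y=\|B\|_F^2/(2\gamma)$. Since $\frac\gamma2\|W\|_F^2+\langle B,W\rangle\ge-Y$, we have

$$
-Y+\sum_b\|z_b(W^*)\|\le\mathcal J^*\le0,\qquad \mathcal J(0,\bar\eta)=Y .
$$

Thus the initial pair is $2Y$-centered. As in Appendix F, now with $L_{\mathcal D}=0$, a stage with parameter $\epsilon'$ costs $O\big(A(\epsilon')+\sqrt{L_f/\gamma}\big)$ steps. Summing over the $\lceil\log_2(2Y/\epsilon)\rceil$ stages with $\epsilon'>\epsilon$ proves the claim.

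(ii) Appendices B–E and the initialization in Appendix F do not use $\gamma>0$. They need only $\delta\ge\|\bar W-W^*\|_F$. Each centered pair produced has $\mathcal J(\bar W)\le\mathcal J^*+2\mathcal J(0)\le3\mathcal J(0)$, so by induction $\delta=R$ is admissible in every stage.

By Eqs. (4) and (13), a stage with parameter $\epsilon'$ has

$$
\kappa\le128+\frac{128R^2}{\epsilon'}\left(L_f+\frac{18m\max_i\|X_i\|_2^2}{\sigma+\epsilon'}\right)+\frac{1024\lambda dR}{\epsilon'} .
$$

Summing $O(\sqrt\kappa)$ over the stages with $\epsilon'>\epsilon$ proves the claim. ∎

## Appendix H. Proof of Theorem 10

Let $N$ be the shift with $Ne_j=e_{j+1}$ for $j<d$ and $Ne_d=0$. For every task, set

$$
X_i=\frac\Lambda2(I-N),\qquad y_i=\frac{\Lambda t}2e_1,\qquad t=\frac\Lambda{4\gamma d^{3/2}} .
$$

We claim that $W^*=t\,\mathbf 1_d\mathbf 1_m^T$. All residuals vanish at this point. The sum of the penalties has the subgradient $a\,\mathbf 1_d\mathbf 1_m^T$ there, where

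$$
a=\gamma t+\frac\lambda{\sqrt m}+\frac\rho{\sqrt{dm}}\le\frac\Lambda{2d^{3/2}} .
$$

The vector $\theta_i=-\frac{2a}\Lambda(d,d-1,\dots,1)^T$ satisfies $\|\theta_i\|\le1$ and $X_i^T\theta_i=-a\mathbf 1_d$. Hence $0\in\partial\mathcal J(W^*)$, which proves the claim.

Initially only row index $1$ occurs. A product with $X_i$ raises the largest occurring index by at most one, and a product with $X_i^T$ does not raise it. After fewer than $k$ passes, the last $k$ rows of $W$ are therefore zero, and

$$
\|W-W^*\|_F\ge t\sqrt{mk}=\frac{\Lambda\sqrt m}{8\sqrt2\,\gamma k}\ge\frac{\Lambda\sqrt m}{12\gamma k}. \qquad ∎
$$
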